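# Critical Discount Factors for Shaping Advice in Two-Action Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The actor-critic method SAM of Xiao, Ramasubramanian and Poovendran adds potential-based advice to the reward. When its critics are accurate, it has small policy gradients at its equilibria. We ask whether this can be improved to a guarantee on the return. We study finite, fully observed, common-reward games with two actions per agent, tabular policies, look-ahead advice, and linear critics with sup-norm error $\mathcal E$, in the limit of small learning rates.

For $n\in\{1,2\}$ agents, the answer changes at the discount factor $\gamma=2^{-n}$. Below it, the return never falls by more than $O(\mathcal E)$, regardless of the number of states, how often they are visited, or how long training lasts. Above it, the worst-case fall over episodes of $H\ge3$ steps has order $\min\{1,(2^n\gamma)^H\mathcal E\}$. In particular, for suitable games, projection intervals and initial parameters, arbitrarily small advice moves softmax policies from nearly the best return to nearly the worst. With two agents this loss is permanent.

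The upper bound also holds when agents update in turn, but in that form it has no analogue for three agents. For every $\gamma$, arbitrarily small advice and sufficiently long turns can cause a constant fall in one fixed game with nine states.

## I. Introduction

A team of reinforcement learners that is rarely rewarded can be helped by an extra, denser reward. The designer then needs to know that this reward will not pull the team away from its task. The usual safeguard is to make it a difference of potentials [3], [4].

Xiao, Ramasubramanian and Poovendran [1] built such advice into a multi-agent actor-critic method called SAM. The advice can still bias the actors, because a critic may be unable to represent the potential. Proposition IV.6 of [1] controls this effect: at an equilibrium of the actor dynamics, the gradient of the unshaped return is bounded by a multiple of the critic's error. This is the sense in which [1] shows that advice does not distract the agents.

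A small gradient does not say how much return was given up along the way. The natural strengthening is that the return *never falls* by more than a multiple of the critic's error, however large the game and however long the training. We determine when this holds for one or two agents with two actions each, apart from one boundary value of the discount factor in each case.

The obstacle is that losses can compound. A loss at later states makes the agents at an earlier state switch to another joint action, whose value may then fall as well. A stage can thus multiply the loss by the number of joint actions, while discounting multiplies it by $\gamma$. This suggests a critical discount factor of $2^{-n}$. We prove that the prediction is correct for one and two agents, and wrong for three agents who take turns.

All results concern finite, fully observed, common-reward games, with one policy parameter for each agent and state. They hold with probability tending to one as the learning rates shrink. Writing $\mathcal E$ for the sup-norm critic error, our contributions are the following.

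- **A guarantee on the return.** For $n\in\{1,2\}$ and $\gamma<2^{-n}$, no state value falls by more than $2(2^n-1)\gamma\mathcal E/(1-2^n\gamma)$, up to a term that vanishes with the learning rates. Agents may have different advice and critics, and may update together or in turn (Theorem IV.3).
- **A matching construction.** For $\gamma>2^{-n}$, the amplification over $H$ steps has order exactly $(2^n\gamma)^H$, until the loss reaches constant size. The examples use softmax policies, simultaneous updates and a single state potential shared by the agents. Their projection intervals and initial parameters are chosen for the purpose (Theorem V.3).
- **Failure for three agents.** When three agents take turns, no bound that vanishes with $\mathcal E$ holds uniformly in the length of a turn, at any discount factor (Theorem V.5).

Section II discusses earlier work, and Section III specifies the model. Section IV proves the upper bound, Section V gives the examples, and Section VI concludes.

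## II. Related Work

Policy invariance under potential-based shaping is due to [3], and look-ahead advice to [4]. In games, shaping preserves the equilibria but can change which one is learned [5]. The analyses of SAM in [1], [2] concern limits of the learning dynamics.

Gradient methods with biased updates were studied in [6], [7]. Their bounds vanish with the bias, but are asymptotic and have constants that depend on the objective. The authors of [8] showed that a decentralized actor-critic method approaches a level set determined by the worst approximate equilibrium. In comparison, our bound covers every pair of times, and its constant depends only on $n$ and $\gamma$.

Approximate policy iteration has an error bound linear in the evaluation error for every $\gamma<1$ [9]. That bound uses a greedy step at all states together. It has long been known that asynchronous actor and critic updates can fail [10], and that softmax policy gradient can take exponential time even with exact values [11]. Our construction also exploits uneven updates and softmax saturation, but uses them to lower the return. For teams, exact agent-by-agent improvement is monotone [12], and [13] bounded the loss in one approximate improvement step. Adding up such bounds gives a loss that grows with the number of steps.

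The closest precedents are in static games. Balcan, Blum and Mansour [14] introduced the price of uncertainty, and showed that small payoff fluctuations can lead improvement dynamics to much worse outcomes. Candogan, Ozdaglar and Parrilo [15] obtained bounds for pure better responses that scale with the number of joint actions. Our factor $2^n$ is the same count. We show that mixed strategies cannot exceed it for two agents with two actions, and that SAM can attain it at every stage of an episode. Our three-agent example adapts Powell's cycling example for coordinate descent [16].

## III. Background

This section fixes the class of games, the learning rule and the measure of distraction.

### A. Stochastic Games

There are $n$ agents and finitely many states. Every agent observes the state $s$ and chooses one of two actions, labeled $0$ and $1$. The joint action $a$ yields a common reward $r(s,a)\in[-1,1]$. The game then moves to $s'$ with probability $P(s'|s,a)$. With the remaining probability, if any, the episode ends and a new one starts from a distribution $\rho_0$.

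The game has *horizon $H$* if every episode has at most $H$ steps. We allow $H=\infty$.

Agent $i$ plays action $1$ at $s$ with probability $p_{i,s}=\sigma_{i,s}(\theta_{i,s})$, where $\theta_{i,s}$ lies in a compact interval. The product of these intervals is $\Theta$. The *softmax* policy has $\sigma(\theta)=1/(1+e^{-\theta})$.

Fix $\gamma\in(0,1)$. Let $V^\theta$ and $Q^\theta$ be the discounted value functions of the unshaped game, with rewards counted to the end of the episode. The return is $J(\theta)=\sum_s\rho_0(s)V^\theta(s)$. We write $r_\theta$ and $P_\theta$ for the reward and kernel averaged over the policy.

### B. Actor-Critic with Shaping Advice

Agent $i$ has a potential $\phi_i(s,a)$ and a linear critic $V_{\omega_i}=\Phi_i\omega_i$. At iteration $\ell$, the agents observe a transition from $(s,a)$ to $(s',a')$, with $a'$ drawn from the current policy. SAM with look-ahead advice performs the updates

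$$
\begin{aligned}
\delta^i&=r(s,a)+\gamma\big[\phi_i(s',a')+V_{\omega_i}(s')\big]-\phi_i(s,a)-V_{\omega_i}(s),\\
\omega_i&\leftarrow\omega_i+\alpha^\omega_\ell\,\delta^i\,\nabla V_{\omega_i}(s),\\
\theta_i&\leftarrow\Gamma_i\big[\theta_i+\alpha^\theta_\ell\,(\delta^i+\phi_i(s,a))\,\nabla\log\pi_{\theta_i}(a^i|s)\big].
\end{aligned}\tag{1}
$$

Here $\Gamma_i$ projects each coordinate onto its interval. The bracket in the first line is zero when the episode ends. The sign of the critic update is that of the critic ODE in [1].

**Assumption III.1.**

1. The chain of states, including restarts, is irreducible. Its stationary distribution is $d_\theta$.
2. Each $\sigma_{i,s}$ is twice continuously differentiable, takes values in $(0,1)$, and has positive derivative.
3. Each $\Phi_i$ has full column rank.
4. Both learning rates are positive, nonincreasing and square summable, with infinite sum. Also, $\alpha^\theta_\ell/\alpha^\omega_\ell\to0$.

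We start (1) at index $\ell_0$ from fixed parameters. An event holds *with high probability* if its probability tends to one as $\ell_0\to\infty$, with everything else fixed. Iteration $\ell$ takes place at time $\sum_{\ell_0\le j<\ell}\alpha^\theta_j$, and $\theta(t)$ is the linear interpolation of the iterates.

In [1], all actors update simultaneously. We also consider actors that *take turns*. Time is then divided into intervals of a fixed length $\Upsilon$, assigned to the agents cyclically, and only the assigned actor updates. The critics always update.

### C. Critic Error and Distraction

For fixed $\theta$, put

$$W_i(s)=V_{\omega_i}(s)+\sum_a\pi_\theta(a|s)\phi_i(s,a).$$

With $D_\theta=\operatorname{diag}(d_\theta)$, the mean critic update is

$$\Phi_i^\top D_\theta(r_\theta+\gamma P_\theta W_i-W_i).\tag{2}$$

The kernel $P_\theta$ is dominated by the kernel with restarts, so it is nonexpansive in $L^2(d_\theta)$. Hence the symmetric part of $\Phi_i^\top D_\theta(I-\gamma P_\theta)\Phi_i$ is positive definite, uniformly on $\Theta$. It follows that (2) has a unique zero $\omega_i(\theta)$, which is Lipschitz in $\theta$. Let $W_i^\theta$ be the corresponding function, and define

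$$\mathcal E=\max_{i,\ \theta\in\Theta}\|W_i^\theta-V^\theta\|_\infty .$$

This is the critic's error in the shaped game. It dominates the weighted $L^2$ error used in [1], so our examples have small error in that norm too.

**Definition III.2.** The *drop* of a real function $v$ of time is

$$\operatorname{drop}(v)=\sup_{t\le t'}\big(v(t)-v(t')\big).$$

We measure distraction by the drop of $J(\theta(t))$.

## IV. Bounding the Distraction

We first relate the iterates to an ODE. We then bound the drop at one state in terms of the drops at its successors.

### A. Actor Dynamics

The *estimated advantage* of agent $i$ at $s$ is

$$\hat A_i(s)=\mathbb E\big[r+\gamma W_i^\theta(s')\mid s,a^i=1\big]-\mathbb E\big[r+\gamma W_i^\theta(s')\mid s,a^i=0\big],$$

where $W_i^\theta(s')$ is read as zero at the end of an episode. Replacing $W_i^\theta$ by $V^\theta$ gives the true advantage $A_i(s)$. Therefore

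$$|\hat A_i(s)-A_i(s)|\le2\gamma\mathcal E.\tag{3}$$

While agent $i$ is updating, its mean dynamics are

$$\dot\theta_{i,s}=d_\theta(s)\,\sigma_{i,s}'(\theta_{i,s})\,\hat A_i(s),\tag{4}$$

with outward motion suppressed at the ends of the interval.

We use the fact that the Skorokhod map of a compact interval is Lipschitz in the uniform norm [17]. This map takes an unconstrained path to its constrained version. It produces both the projected iterates in (1) and the solutions of (4). In particular, solutions of (4) are unique and depend continuously on their initial values.

The next lemma follows the standard two-timescale method [18]. We include the proof because we need uniformity over all times.

**Lemma IV.1.** *Fix $\kappa,c,T>0$. With high probability, both of the following hold.*

*(a) For every $t\ge0$, the solution of (4) started from $\theta(t)$ at time $t$ stays within $\kappa$ of the interpolated iterates on $[t,t+T]$.*

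*(b) Whenever $\hat A_i(s)\ge c$ throughout an interval $[t,t']$, we have $p_{i,s}(t')\ge p_{i,s}(t)-\kappa$. Whenever $\hat A_i(s)\le-c$ throughout, we have $p_{i,s}(t')\le p_{i,s}(t)+\kappa$.*

*Proof.* Let $\xi_\ell=\omega_\ell-\omega(\theta_\ell)$, stacked over the agents. Stop the process if $\|\xi_\ell\|>\|\xi_{\ell_0}\|+1$, so that all update directions are bounded. Below, $o(1)$ means convergence to zero in probability, uniformly in the indices.

Let $f$ be a function of the parameters and of one transition. Suppose it is locally Lipschitz in the parameters and has stationary mean zero for each of their values. The Poisson equation for the finite chain $X_\ell=(s_\ell,a_\ell)$ has a solution $\psi$ that is also locally Lipschitz in the parameters. With parameters evaluated at iteration $\ell$, the sequence

$$f_\ell-\psi_\ell(X_\ell)+\psi_\ell(X_{\ell+1})$$

is a bounded martingale difference. Weight it by either learning rate $\alpha_\ell$. Doob's inequality makes its partial sums $o(1)$. Summation by parts bounds the weighted $\psi$ terms by $O(\alpha_{\ell_0}+\sum_{\ell\ge\ell_0}(\alpha_\ell^\omega)^2)$. Thus

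$$\sup_{j\le k}\Big\|\sum_{\ell=j}^k\alpha_\ell f_\ell\Big\|=o(1).\tag{5}$$

The positive definiteness noted after (2) gives, for some $c_0>0$ and some such $f$,

$$\|\xi_{\ell+1}\|^2\le(1-2c_0\alpha^\omega_\ell)\|\xi_\ell\|^2+\alpha^\omega_\ell f_\ell+O\big((\alpha^\omega_\ell)^2+\alpha^\theta_\ell\big).$$

Unroll this recursion and apply Abel summation to (5). The last term is $\alpha^\omega_\ell\,o(1)$, so

$$\|\xi_\ell\|\le\|\xi_{\ell_0}\|\exp\Big(-c_0\sum_{\ell_0\le j<\ell}\alpha_j^\omega\Big)+o(1).$$

Hence, with high probability, the process is never stopped. Since $\alpha^\theta_\ell/\alpha^\omega_\ell\to0$, we also have $\sum\alpha^\theta_\ell\|\xi_\ell\|=o(1)$ on every time window of length $T$.

By this estimate and (5), the accumulated unprojected actor increments on such a window equal the integral of the right side of (4), up to $o(1)$. With turns, apply (5) to each of the boundedly many turns in the window. The Lipschitz property of the Skorokhod map and Gronwall's inequality give (a).

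For (b), apply (a) with a small tolerance $\kappa_1$ and with windows of one full round of turns. Use unit windows for simultaneous updates. On a window inside $[t,t']$, the nearby solution of (4) has $\hat A_i(s)\ge c/2$. It therefore reaches the upper endpoint, or raises $\theta_{i,s}$ by a fixed $c_1>0$.

Take $\kappa_1<c_1$. By induction, the interpolated parameter is at least $\theta_{i,s}(t)-\kappa_1$ after each full window. The last partial window loses at most another $\kappa_1$. Since $\sigma_{i,s}$ is increasing and Lipschitz, this proves the first claim of (b). The second is symmetric. ∎

### B. Analysis

At a single state, two agents face a $2\times2$ payoff matrix that changes with time. Its entries may rise by any amount, and we only control how far they fall. The proof below rests on the fact that a horizontal and a vertical segment across a square must meet.

**Lemma IV.2.** *Let $M(t)$ be a continuous path of $2\times2$ matrices. Suppose all entries stay in one interval of length $G$, and each entry has drop at most $D$. Let $f_t(x,y)$ be the expected entry when the agents play action $1$ with probabilities $x$ and $y$.*

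*Let $x(t),y(t)\in[0,1]$ be continuous, and let $\varepsilon,\kappa\ge0$. Suppose $x(t')\ge x(t)-\kappa$ whenever $\partial_xf>\varepsilon$ along the path throughout $[t,t']$, and $x(t')\le x(t)+\kappa$ whenever $\partial_xf<-\varepsilon$ throughout. Suppose the same for $y$ and $\partial_yf$. Then $v(t)=f_t(x(t),y(t))$ satisfies*

$$\operatorname{drop}(v)\le4D+3\varepsilon+5G\kappa .$$

*For one agent with two payoffs, the corresponding bound is $2D+\varepsilon+G\kappa$.*

*Proof.* Fix $t_0\le t_3$. Let $\bar M(t)$ be the entrywise maximum of $M$ over $[t_0,t]$, and define $\bar f_t$ and $\bar v$ from it. Then $\bar f_t$ is nondecreasing in $t$, and $0\le\bar M-M\le D$. Corresponding slopes of $f_t$ and $\bar f_t$ thus differ by at most $D$.

Put $B=D+\varepsilon$. Call a time *flat* if at least one of the two slopes of $\bar f_t$ at the current point has absolute value at most $B$. The flat times form a closed set.

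Suppose $[t,t']$ has no flat time. Both slopes of $\bar f$ then keep their signs, and the slopes of $f$ have the same signs and exceed $\varepsilon$ in absolute value. Changing one argument at a time gives

$$
\begin{aligned}
\bar v(t')&\ge\bar f_{t'}(x(t),y(t'))-G\kappa\\
&\ge\bar f_t(x(t),y(t'))-G\kappa\\
&\ge\bar v(t)-2G\kappa .
\end{aligned}\tag{6}
$$

By continuity, (6) also holds if only endpoints are flat. If $[t_0,t_3]$ has no flat time, then $v(t_0)-v(t_3)\le D+2G\kappa$, and we are done.

Otherwise, let $t_1$ and $t_2$ be its first and last flat times. For $k=1,2$, there is an axis-parallel segment $I_k$ across the unit square, through $(x(t_k),y(t_k))$, on which $\bar f_{t_k}$ varies by at most $B$. Monotonicity in time gives, for all $t\in[t_1,t_2]$,

$$\bar f_t\ge\bar v(t_1)-B\ \text{ on }I_1,\qquad \bar f_t\le\bar v(t_2)+B\ \text{ on }I_2 .$$

Suppose $\bar v(t_1)-\bar v(t_2)>3B+G\kappa$. Then every value on $I_1$ exceeds every value on $I_2$ by more than $B+G\kappa$. The segments are therefore disjoint, and hence parallel. By symmetry, assume $I_k=\{x(t_k)\}\times[0,1]$ and $x(t_1)>x(t_2)$.

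It follows that $\partial_x\bar f_t>B$ for every $y$ and every $t\in[t_1,t_2]$. So $\partial_xf_t>\varepsilon$ throughout, and $x(t_1)-x(t_2)\le\kappa$. Points of $I_1$ and $I_2$ at equal height then differ in value by at most $G\kappa$, which is a contradiction.

Applying (6) to $[t_0,t_1]$ and $[t_2,t_3]$, we obtain $\bar v(t_0)-\bar v(t_3)\le3B+5G\kappa$. The claim follows because $v(t_0)=\bar v(t_0)$ and $v(t_3)\ge\bar v(t_3)-D$.

With one agent, $\bar v$ falls by at most $G\kappa$ up to the first flat time $t_1$. From then on, both entries of $\bar M$ are at least $\bar v(t_1)-B$. This gives the bound $D+B+G\kappa$. ∎

**Theorem IV.3.** *Let $n\in\{1,2\}$, and consider a game of horizon $H\le\infty$ under Assumption III.1. The actors may update simultaneously or take turns. For every initialization and every $\eta>0$, with high probability, $J(\theta(t))$ and every $V^{\theta(t)}(s)$ have drop at most*

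$$2(2^n-1)\,\gamma\,\mathcal E\sum_{h=0}^{H-1}(2^n\gamma)^h+\eta,$$

*provided the sum is finite. In particular, if $\gamma<2^{-n}$, the drop in every such game is at most*

$$\frac{2(2^n-1)\gamma}{1-2^n\gamma}\,\mathcal E+\eta.$$

*Proof.* Work on the event in Lemma IV.1(b), and fix a state $s$. Suppose the values of its successors have drop at most $D'$. Then each $Q^{\theta(t)}(s,a)$ has drop at most $\gamma D'$.

By (3), Lemma IV.2 applies to $M(t)=Q^{\theta(t)}(s,\cdot)$ with $\varepsilon=2\gamma\mathcal E+c$ and $G=2/(1-\gamma)$. Hence

$$\operatorname{drop}\big(V^{\theta(\cdot)}(s)\big)\le2^n\gamma D'+(2^n-1)(2\gamma\mathcal E+c)+5G\kappa .$$

For finite $H$, apply this by induction on the largest number of steps remaining from $s$, starting with $D'=0$. For $H=\infty$ and $2^n\gamma<1$, take $D'$ to be the largest drop over all states, which is finite, and solve for it. Finally, choose $c$ and $\kappa$ small. The return is a fixed average of state values, so it obeys the same bound. ∎

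## V. Games That Attain the Bound

We now show that the factor $2^n\gamma$ cannot be reduced. The game is a tree, and the advice makes an agent give up a little reward at each leaf that is visited often. The difficulty is one of timing. The agents must pass through the leaves in order, without returning too early to the better branches they have left.

### A. Task Description and Shaping Advice

Let $n\in\{1,2\}$, $N=2^n$ and $N\gamma>1$. All policies are softmax, and updates are simultaneous. Fix $L_0>0$, and take $\beta\in(0,1/4]$ small enough that

$$\lambda:=\gamma\big(1+(N-1)(1-\beta)\big)\ge1.$$

Put $L_k=\lambda^kL_0$ and $\nu=\beta/100$, and define $b_0$ by $\sigma(b_0)=1-\nu$. For two agents, order the joint actions as

$$\mathbf a_1=(1,1),\quad\mathbf a_2=(0,1),\quad\mathbf a_3=(0,0),\quad\mathbf a_4=(1,0).$$

For one agent, let $\mathbf a_1=1$ and $\mathbf a_2=0$.

The states are the nodes of a complete $N$-ary tree of height $h$, together with two *exit states* $z_{s,0},z_{s,1}$ for each leaf $s$. The tree is entered only at its root. Table I gives the dynamics.

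**Table I.** Rewards and transitions.

| State | Action | Reward | Next state |
|---|---|---|---|
| Node of height $k\ge1$ | $\mathbf a_j$ | $-(j-1)(1-\beta)\gamma L_{k-1}$ | Its $j$th child |
| Leaf $s$ | Agent 1 plays $a$ | $-(1-a)L_0$ | $z_{s,a}$ |
| Exit state | Any | $0$ | Episode ends |

Under any policy, a node of height $k$ has value in $[-L_k,0]$. We call $u=-V/L_k\in[0,1]$ its *cost*.

All agents receive the same potential. It equals $\epsilon_0=2L_0/\gamma$ at every $z_{s,0}$, and zero elsewhere. The critic has one indicator feature for each pair $\{z_{s,0},z_{s,1}\}$, and one for each other state. Exit states have value zero, so the critic is exact without advice.

**Lemma V.1.** *With this advice, $\mathcal E\le\epsilon_0$, and $W_i^\theta=V^\theta$ outside the exit states. Agent 1 has estimated advantage $-L_0$ at each leaf. All other estimated advantages are exact.*

*Proof.* For a leaf $s$ with $p=p_{1,s}$, set

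$$W(z_{s,0})=\epsilon_0p,\qquad W(z_{s,1})=-\epsilon_0(1-p).$$

Set $W=V^\theta$ elsewhere. Then $W-\phi$ is constant on each pair, so it lies in the span of the features.

The two exits are visited in proportions $1-p$ and $p$, and $W$ has mean zero under these weights. Thus $r_\theta+\gamma P_\theta W-W$ vanishes outside the exits and has weighted mean zero on each pair. So (2) vanishes, and $W=W_i^\theta$. At a leaf, $\hat A_1=L_0-\gamma\epsilon_0=-L_0$. The other claims follow directly. ∎

### B. Results

Define the *clock* of a node $s$ by $\dot\tau=d_\theta(s)$. The stationary probability of a descendant is $d_\theta(s)$ times the product of the action probabilities leading to it. By Lemma V.1, the parameters in the subtree of $s$ therefore obey an autonomous ODE when time is measured by this clock.

In the next lemma, agent 1's interval at each leaf is temporarily $[-b_0,\infty)$. Parameters of actions that have no effect remain constant under (4), and we ignore them. Constants may depend on $k,\gamma,\beta$ and $L_0$, but not on $T$.

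**Lemma V.2.** *For each height $k$, there is $m\ge1$ with the following property. For every $T\ge2$, one can choose the intervals in a subtree of height $k$, a solution of its ODE defined for all $\tau\in\mathbb R$, and a number $R\in[T,T^m]$, such that the cost of its root satisfies*

$$u(\tau)\le\beta/4\quad\text{for }\tau\le0,\qquad u(\tau)\ge1-\beta/4\quad\text{for }R-T\le\tau\le R.$$

*Proof.* At a leaf, $u=1-\sigma(\theta)$ and $d\theta/d\tau=-L_0\sigma'(\theta)$. Take $\theta(0)=b_0$. The solution extends to all negative times. It reaches $-b_0$ after a constant time and stays there. This proves the case $k=0$.

Let $k\ge1$, and let $m$ be the exponent for height $k-1$. We first treat $n=2$. For child $j$, apply the inductive hypothesis with a duration $T_j$ to be chosen below. This gives a Lipschitz cost function $u_j$ and a number $R_j\le T_j^m$.

In this proof, $t$ denotes the clock of the parent and $\tau_j$ that of child $j$. Write $x=\sigma(\theta_1)$ and $y=\sigma(\theta_2)$ for the policies at the parent. Put

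$$g=\gamma L_{k-1},\qquad c_j=(j-1)(1-\beta)+u_j(\tau_j)\in[0,4].$$

The parent's cost is $u=\mathbb E[c_j]/(4-3\beta)$, where the expectation is over its joint action. Its dynamics are

$$
\begin{aligned}
\dot\theta_1&=-g\,x(1-x)\Delta_1,&\Delta_1&=y(c_1-c_2)+(1-y)(c_4-c_3),\\
\dot\theta_2&=-g\,y(1-y)\Delta_2,&\Delta_2&=x(c_1-c_4)+(1-x)(c_2-c_3),
\end{aligned}\tag{7}
$$

$$(\dot\tau_1,\dot\tau_2,\dot\tau_3,\dot\tau_4)=\big(xy,\ (1-x)y,\ (1-x)(1-y),\ x(1-y)\big).\tag{8}$$

We use the intervals $\theta_1\in[-b_1,b_3]$ and $\theta_2\in[-b_2,b_0]$.

*Step 1: Two estimates.* Since $\sigma'(\theta)\le e^{-|\theta|}$ and $|\Delta_i|\le4$,

$$\Big|\frac{d}{dt}e^{\pm\theta_i}\Big|\le4g.\tag{9}$$

So a parameter at $\pm b$ needs time at least $(e^b-e^{b_0})/(4g)$ to return to $\pm b_0$.

Next, suppose agent $i$ is pushed away from its action in $\mathbf a_j$, with $|\Delta_i|\ge\beta/4$. Let $\vartheta=\pm\theta_i$ be oriented toward its other action. Then $\dot\tau_j\le1-\sigma(\vartheta)$. Until the endpoint is reached,

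$$\frac{d}{dt}\big(\vartheta-e^{-\vartheta}\big)=g\big(1-\sigma(\vartheta)\big)|\Delta_i|\ge\frac{g\beta}{4}\dot\tau_j .$$

If $\vartheta$ ranges over $[-b,b']$, it therefore reaches $b'$ before $\tau_j$ has advanced by

$$\frac{8}{g\beta}\,(e^b+b').\tag{10}$$

Thus reaching depth $b'$ uses an amount of the child's clock that is only linear in $b'$. Coming back takes a time exponential in $b'$.

*Step 2: Choice of intervals.* Let $C$ be a sufficiently large constant. For a given $b_2\ge b_0$, define in order

$$
\begin{aligned}
T_4&=T,& e^{b_3}&=CT_4^m,\\
T_2&=Cb_2,& e^{b_1}&=CT_2^m,\\
T_1&=C(e^{b_3}+b_1),& T_3&=C(e^{b_1}+b_3).
\end{aligned}
$$

We also require

$$e^{b_2}\ge Ce^{b_3}T_3^m.\tag{11}$$

The right side is bounded by a polynomial in $T$ and $b_2$. Hence (11) holds for all $T\ge2$ if $b_2=C'\log T$ with $C'$ large. With this choice, all $T_j$ and $e^{b_j}$ are bounded by polynomials in $T$.

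*Step 3: Aligning the clocks.* Start (7)–(8) at $t=0$ with both parameters at their upper endpoints and $\tau_j(0)=-w_j$. Here $w_1=0$ and $w_2,w_3,w_4\ge0$.

Every clock has speed between $\pi_0=e^{-b_1-b_2-b_3}/4$ and $1$. The time $t_j$ at which $\tau_j=R_j$ is therefore continuous in $w$, and $t_j\le(w_j+R_j)/\pi_0$.

Set $\bar w_1=0$ and $\bar w_{j+1}=(\bar w_j+R_j)/\pi_0$. The continuous map

$$(w_2,w_3,w_4)\longmapsto\Big(\int_0^{t_j}\dot\tau_{j+1}\,dt\Big)_{j=1,2,3}$$

sends $\prod_{j=2}^4[0,\bar w_j]$ into itself. By Brouwer's theorem it has a fixed point, which we use. Then $\tau_{j+1}(t_j)=0$, and so

$$0=:t_0<t_1<t_2<t_3<t_4\le\bar w_5.$$

For $t\le0$, keep both parameters at their upper endpoints and run the clocks backward. All $u_j$ are then at most $\beta/4$. Since $y=1-\nu$, both $\Delta_1$ and $\Delta_2$ are negative, so this is a solution. Its cost is at most $\beta/(4(4-3\beta))+2\nu\le\beta/4$.

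*Step 4: The four phases.* Call $[t_{j-1},t_j]$ phase $j$. During it, $\tau_j$ runs from $0$ to $R_j$, and every later child has cost at most $\beta/4$. Call the part with $\tau_j\ge R_j-T_j$ its *final stretch*. In that stretch, for $j\le3$,

$$c_j-c_{j+1}\ge\beta/2.$$

The actions $\mathbf a_j$ and $\mathbf a_{j+1}$ differ for exactly one agent. Suppose the other agent plays its part of $\mathbf a_j$ with probability at least $1-\nu$. Then the first is pushed toward $\mathbf a_{j+1}$ with margin at least $(1-\nu)\beta/2-4\nu\ge\beta/4$, and (10) applies.

*Phase 1.* We have $c_1<c_4$ and $c_2<c_3$. Thus $\Delta_2<0$, and $y$ stays at $1-\nu$. By (10) and the choice of $T_1$, we get $\theta_1(t_1)=-b_1$.

*Phase 2.* We claim that $x<\nu$ throughout. Whenever $y\le\nu$,

$$\Delta_1\ge(1-\nu)(1-5\beta/4)-4\nu>0,$$

so $x$ does not increase. Whenever $y>\nu$ and $x\le\nu$, we have $\dot\tau_2\ge\nu/2$. Such times have total length at most $2R_2/\nu$. Since $e^{b_1}>e^{b_0}+8gR_2/\nu$, estimate (9) proves the claim. By (10) and the choice of $T_2$, we get $\theta_2(t_2)=-b_2$.

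*Phase 3.* As long as $y\le\nu$, we have $\dot\tau_3\ge e^{-b_3}/4$, which completes the phase within time $4e^{b_3}R_3$. By (9) and (11), $y$ stays below $\nu$ for longer than $4e^{b_3}R_3+2R_4$ after $t_2$. So $y<\nu$ for the whole phase. By (10) and the choice of $T_3$, we get $\theta_1(t_3)=b_3$.

*Phase 4.* As long as $x\ge1-\nu$ and $y\le\nu$, we have $\dot\tau_4\ge1/2$, which completes the phase within time $2R_4$. We have just seen that the condition on $y$ lasts that long. The condition on $x$ does too, by (9) and $e^{b_3}>e^{b_0}+8gR_4$. In the final stretch,

$$u\ge(1-2\nu)\Big(1-\frac{\beta}{4(4-3\beta)}\Big)\ge1-\beta/4 .$$

This stretch lasts at least $T$, because $\dot\tau_4\le1$. Take $R=t_4\le\bar w_5$. It is bounded by a polynomial in $T$, which completes the induction for $n=2$.

*One agent.* Set $y\equiv1$ and keep the first two children. Use the interval $[-b_1,b_0]$, with $T_2=T$, $e^{b_1}=CT^m$ and $T_1=Cb_1$. Align the two clocks as in Step 3. By (10), phase 1 ends with $\theta_1=-b_1$. By (9), $x<\nu$ throughout phase 2, which lasts at most $2R_2$. Both cost estimates remain valid with $2-\beta$ in place of $4-3\beta$. ∎

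**Theorem V.3.** *Let $n\in\{1,2\}$, $\gamma>2^{-n}$, $3\le H<\infty$, $\epsilon>0$ and $\eta\in(0,1/2)$. Put*

$$\Lambda=\min\Big\{\frac14,\ \frac{(2^n\gamma)^H\epsilon}{256}\Big\}.$$

*There is a game of horizon $H$ with $O(2^{nH})$ states, in which every policy has return in $[-\Lambda,0]$. There are also critic features, softmax parameter intervals, an initialization, and a state potential $0\le\phi\le\epsilon$ shared by the agents, such that Assumption III.1 holds, $\mathcal E\le\epsilon$, and the following hold under simultaneous updates.*

1. *The initial return is at least $-\eta\Lambda$.*
2. *With advice, with high probability, the return falls to at most $-(1-\eta)\Lambda$. For $n=2$, it stays at or below this level from some time on.*
3. *Without advice, $\mathcal E=0$, and with high probability the drop is at most $\eta\Lambda$.*

*Proof.* Use the tree of height $h=H-n-1$. Choose $\beta\le\eta/2$ so small that $\lambda\ge1$ and $\lambda^h\ge(N\gamma)^h/2$. Choose $L_0$ so that $\gamma^{n-1}L_h=\Lambda$. Then $L_h\le1$, so rewards lie in $[-1,0]$. Also,

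$$\epsilon_0=\frac{2\Lambda}{\gamma^n\lambda^h}\le\frac{N^{n+1}\gamma}{64}\,\epsilon\le\epsilon .$$

Initialize the tree at time zero of the solution in Lemma V.2. Leaf parameters never increase along that solution. We may therefore cut their intervals at their initial values, which makes $\Theta$ compact.

For $n=1$, start every episode at the root and take $T=2$. Claims 1 and 2 follow from Lemmas V.2 and IV.1(a).

For $n=2$, add an initial state $s_\star$ with its own feature and zero potential. Its joint actions have the following effects.

- Action $(1,1)$ leads to the root with reward zero.
- Actions $(0,1)$ and $(1,0)$ end the episode with reward $-(1-\beta/2)\Lambda$.
- Action $(0,0)$ ends the episode with reward $-(1-\beta)\Lambda$.

Both parameters at $s_\star$ range over $[-b_0,b_0]$ and start at $b_0$. Lemma V.1 is unaffected, and the value of $(1,1)$ is $-\Lambda u$. The initial return is at least $-(\beta/4+2\nu)\Lambda$, which proves claim 1.

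The root's clock has speed at least $\nu^2/H$, so it reaches $R$ in finite time. While it lies in $[R-T,R]$, each agent at $s_\star$ prefers action $0$ by at least $\beta\Lambda/4$, whatever the other does. The clock of $s_\star$ runs at least as fast as that of the root. In that clock, each parameter decreases at rate at least $\nu(1-\nu)\beta\Lambda/4$ until it reaches $-b_0$. Choose $T$ large enough that both reach it. By Lemma IV.1(a), the iterates come arbitrarily close to these values with high probability.

Whenever both probabilities at $s_\star$ are at most $2\nu$, action $0$ is better by at least

$$\big((1-2\nu)\beta/2-2\nu\big)\Lambda\ge\beta\Lambda/4,$$

regardless of the policy in the tree. Lemma IV.1(b), with $\kappa$ small, shows that neither probability can later reach $2\nu$. The return thus remains at most $-(1-4\nu)(1-\beta)\Lambda\le-(1-\eta)\Lambda$.

Without advice the critic is exact, so claim 3 follows from Theorem IV.3. ∎

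**Corollary V.4.** *Fix $n\in\{1,2\}$ and $\gamma$. Let $\mathcal D_H(\epsilon)$ be the least number with this property: in every instance of Section III with horizon $H$ and $\mathcal E\le\epsilon$, and for every $\eta>0$, the return has drop at most $\mathcal D_H(\epsilon)+\eta$ with high probability.*

- *If $\gamma<2^{-n}$, then $\mathcal D_\infty(\epsilon)=O(\epsilon)$.*
- *If $\gamma>2^{-n}$, then $\mathcal D_\infty(\epsilon)\ge1/4$ for every $\epsilon>0$. For $3\le H<\infty$, the quantity $\mathcal D_H(\epsilon)$ lies between two positive constant multiples of $\min\{1,(2^n\gamma)^H\epsilon\}$.*

*The constants depend only on $n$ and $\gamma$.*

*Proof.* The upper bounds follow from Theorem IV.3 and the trivial bound $2/(1-\gamma)$. The lower bounds follow from Theorem V.3 by letting $\eta\to0$, and taking $H$ large for the bound on $\mathcal D_\infty$. ∎

### C. Three Agents

Lemma IV.2 used the geometry of the square. In a cube, axis-parallel segments in different directions need not meet. Each positive level set of $-(xy+yz+zx)$ contains a closed hexagon of such segments, as in Powell's example [16]. A small bias turns these hexagons into a spiral.

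**Theorem V.5.** *There is a three-agent game with nine states and horizon $2$, with fixed features and a fixed policy class satisfying Assumption III.1, such that $\max_\Theta J=1/12$ and the critic is exact without advice.*

*For every $\gamma\in(0,1)$ and $\epsilon,\eta>0$, there are state potentials $|\phi_i|\le\epsilon$ with $\mathcal E\le\epsilon$, a turn length $\Upsilon$, and an initialization with return at least $1/12-\eta$, for which the return falls below $\eta$ with high probability when the actors take turns.*

*Proof.* We may assume $\epsilon\le1/2$. Label the actions $\pm1$, and index the agents modulo $3$. Let $\sigma(\theta)=(1+\theta)/2$ on $[-1/2,1/2]$, so that each parameter is a mean action.

At the initial state, the joint action $a$ earns

$$-\tfrac13(a^1a^2+a^2a^3+a^3a^1)$$

and leads to a state $z_a$. Each of these eight states has reward zero and ends the episode. The two features are the indicators of the initial state and of its complement. Writing $\theta_i$ for the parameters at the initial state,

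$$J=-\tfrac13(\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1).$$

This function is multilinear, and checking the vertices gives $\max_\Theta J=1/12$.

Set $\phi_i(z_a)=\epsilon a^ia^{i+1}/2$, and $\phi_i=0$ at the initial state. As in Lemma V.1, $W_i^\theta(z_a)=\phi_i(z_a)-\mathbb E_\theta[\phi_i(z_a)]$, and the critic is exact at the initial state. Hence $\mathcal E\le\epsilon$.

The initial state has stationary probability $1/2$. During the turn of agent $i$, equation (4) becomes

$$\dot\theta_i=-\tfrac16(\varrho\,\theta_{i+1}+\theta_{i+2}),\qquad\varrho=1-\tfrac32\gamma\epsilon .$$

Choose $\mu\in(\varrho,1)$, and put

$$\Upsilon=\frac{6(1+\mu^3)}{\mu(\mu-\varrho)},\qquad v_k=\tfrac12(-\mu)^k .$$

Direct substitution gives

$$v_{k+3}=v_k-\tfrac{\Upsilon}{6}(\varrho\,v_{k+1}+v_{k+2}).$$

Start from $(v_0,v_1,v_2)$, with agent 1 moving first. By induction, turn $k=0,1,\dots$ moves one parameter linearly from $v_k$ to $v_{k+3}$, and this motion stays in the interval. The solution thus tends to the origin, where $J=0$.

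The initial return is $(\mu-\mu^2+\mu^3)/12$, which is at least $1/12-\eta$ for $\mu$ close to $1$. The solution has return below $\eta/2$ at some finite time, and Lemma IV.1(a) completes the proof. ∎

Adding agents whose actions have no effect extends Theorem V.5 to every $n\ge3$. The turns here have length at least of order $1/\epsilon$, and the trajectory is sensitive to its initial point. We do not claim that this loss is permanent.

## VI. Conclusion

We examined how far the gradient guarantee for SAM can be strengthened to a guarantee on the return, in fully observed common-reward games with tabular two-action policies. The critical discount factor is $1/2$ for one agent and $1/4$ for two. Below it, the loss is linear in the sup-norm critic error and independent of the size of the game. Above it, the worst-case loss is multiplied by $2^n\gamma$ at each stage, and arbitrarily small advice can cost a constant amount. For three agents who take turns of unrestricted length, no discount factor is safe.

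The examples are worst cases, and the learning rates needed to follow them can be extremely small. Three questions remain open: the behavior at $\gamma=2^{-n}$, the thresholds for larger action sets, and whether three agents who update simultaneously have a positive critical discount factor.

## References

[1] B. Xiao, B. Ramasubramanian, and R. Poovendran, "Shaping advice in deep multi-agent reinforcement learning," arXiv:2103.15941, 2021.

[2] B. Xiao, B. Ramasubramanian, and R. Poovendran, "Shaping advice in deep reinforcement learning," arXiv:2202.09489, 2022.

[3] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *ICML*, 1999.

[4] E. Wiewiora, G. Cottrell, and C. Elkan, "Principled methods for advising reinforcement learning agents," in *ICML*, 2003.

[5] S. Devlin and D. Kudenko, "Theoretical considerations of potential-based reward shaping for multi-agent systems," in *AAMAS*, 2011.

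[6] V. B. Tadić and A. Doucet, "Asymptotic bias of stochastic gradient search," arXiv:1709.00291, 2017.

[7] J. Bolte, T. Le, É. Moulines, and E. Pauwels, "Inexact subgradient methods for semialgebraic functions," arXiv:2404.19517, 2024.

[8] C. Maheshwari, M. Wu, and S. Sastry, "Convergence of decentralized actor-critic algorithm in general-sum Markov games," arXiv:2409.04613, 2024.

[9] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[10] R. J. Williams and L. C. Baird, "Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems," Northeastern University, Tech. Rep., 1993.

[11] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," *Mathematical Programming*, 2023.

[12] D. P. Bertsekas, "Multiagent rollout algorithms and reinforcement learning," arXiv:1910.00120, 2019.

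[13] L. Mandal, C. Lakshminarayanan, and S. Bhatnagar, "Approximate linear programming for decentralized policy iteration in cooperative multi-agent Markov decision processes," arXiv:2311.11789, 2023.

[14] M.-F. Balcan, A. Blum, and Y. Mansour, "The price of uncertainty," in *ACM Conference on Electronic Commerce*, 2009.

[15] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games and Economic Behavior*, vol. 82, pp. 66–90, 2013.

[16] M. J. D. Powell, "On search directions for minimization algorithms," *Mathematical Programming*, vol. 4, pp. 193–201, 1973.

[17] Ł. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve, "An explicit formula for the Skorokhod map on $[0,a]$," *Annals of Probability*, vol. 35, pp. 1740–1768, 2007.

[18] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.
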